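\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{From Nash Equilibrium to Team Optimality in Safe Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agent-by-agent policy iteration makes safe multi-agent reinforcement learning (MARL) scalable, but it guarantees only person-by-person optimality. The controlled invariant set (CIS) it identifies need not be maximal, and the generalized Nash equilibrium it reaches need not be optimal for the team. We study this gap for nonlinear control-affine systems with sampling period $\tau$, without any convexity. Fast sampling alone does not close it: for arbitrarily small $\tau$, a linear system has an equilibrium with an empty CIS although its whole constraint set is controlled invariant. The gap is governed by the total influence $\kappa$, the sum over agents of the largest fraction by which one agent can lower the likelihood of a next state. Noise on the scale of a single control step gives $\kappa\le1$. In that regime, \emph{every} Markov perfect equilibrium is team-optimal up to an error that vanishes as a power of $\tau$. With noise of this size, every equilibrium of the safety game also has exponentially small risk throughout the maximal robust CIS. For $\kappa>1$, every equilibrium asymptotically matches a team that an adversary overrides with probability $1-1/\kappa$. This bound is tight for all positive influences, so the threshold $\kappa=1$ is exact. Finally, we give a dual policy iteration that uses noise only in training and has per-state cost linear in the number of agents. On the deterministic system, its policy never violates the constraint from a set containing the maximal robust CIS, and nearly attains the best return achievable within that robust CIS.
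\end{abstract}

\section{Introduction}

The joint action space of a cooperative team grows exponentially with its size. A standard remedy in multi-agent reinforcement learning (MARL) is to improve one agent's policy at a time \cite{bertsekas,zhong,liu}. Li and Azizan \cite{li} brought this technique to problems with state-wise constraints. Their dual policy iteration learns a controlled invariant set (CIS) from a safety value function and maximizes reward inside it. With $n$ agents and $C$ actions each, an update examines $Cn$ actions per state instead of $C^n$.

Their algorithm converges to a Nash equilibrium of the safety game and a generalized Nash equilibrium of the task game. The quality of these equilibria is unknown. The resulting ``maximal identifiable'' CIS may omit states from which the team could stay safe, and inside it the team may settle on a poor policy. In \cite{li} this is regarded as the cost of scalability, since the usual routes to team optimality are convexity and joint maximization. Obstacles and nonlinear dynamics exclude the first, and team size excludes the second.

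The robots that motivate this theory have a structure that the analysis does not use. Their torques enter the dynamics additively, and they are controlled at a short sampling period $\tau$. If the value function were smooth, the effects of different agents would add up to first order, and individual optimality would imply joint optimality. But an equilibrium determines its own value function, which can oscillate on the scale of one step. We show that this can destroy safety completely, however small $\tau$ is.

We then identify how much randomness removes the obstruction. Take the transition law of the current joint action, and add to it the changes caused by $n$ separate unilateral deviations. The result is a signed measure with the same mean as the transition under the \emph{joint} deviation. If the agents' total influence on the next state is at most one, it is a probability measure. The unilateral inequalities then sum to a Bellman inequality for a fictitious chain that can follow any trajectory of the team. No regularity of the equilibrium is needed. Our contributions are the following.

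\begin{itemize}
\item We bound the loss of all equilibria in terms of the total influence $\kappa$. For $\kappa\le1$ and noise of order $\tau$, every safety equilibrium has risk $e^{-\Omega(1/\tau)}$ on the maximal robust CIS (Theorem~\ref{thm:safety}). Every task equilibrium is team-optimal up to a power of $\tau$ and a margin in the constraints (Theorem~\ref{thm:task}). The latter result also covers large additive noise, including Brownian noise, and randomized, correlated and approximate equilibria.
\item We show that the guarantee for $\kappa>1$ is tight, so that $\kappa=1$ is the exact threshold (Theorem~\ref{thm:sharp}). For $\kappa\le1/2$, agent-by-agent policy iteration approaches the team optimum at the rate $\gamma^k$ of centralized dynamic programming, from any initial policy and in any update order (Theorem~\ref{thm:rate}).
\item For deterministic systems we give \emph{dithered dual policy iteration}. It retains the $O(Cn)$ updates and exact state-wise safety of \cite{li}. Its CIS contains the maximal robust CIS, and its return is nearly globally optimal (Theorem~\ref{thm:alg}).
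\end{itemize}

\section{Related Work}

\textbf{Team optimality} follows from person-by-person optimality under convexity and differentiability \cite{radner}; see \cite{charalambous} for stochastic differential teams. It can also be reached by letting each agent condition on its predecessors' actions \cite{bertsekas,zhao}, which moves the joint action into the input of the policy. Roughgarden's smoothness method \cite{roughgarden} bounds the price of anarchy by summing unilateral deviations toward an optimum, and our argument starts from the same sum. Its extensions to Markov games assume a smoothness inequality for the value functions \cite{radanovic,chen} or decoupled dynamics \cite{zhang}, and give constant-factor bounds. Probine et al.\ \cite{probine} study suboptimal open-loop equilibria in nonconvex motion planning.

If the transition kernel itself is additive in the actions \cite{raghavan}, individual and joint maximization coincide. The Lax--Friedrichs discretization of a control-affine system has this property, so approximating the optimal value without joint maximization is classical \cite{crandall}. Tang et al.\ \cite{tang} analyze policy iteration with such numerical viscosity. We assume only that the \emph{mean} of the kernel is additive, as it is for a system subject to noise.

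\textbf{Repeated games with imperfect monitoring} show that noise limits what punishments can sustain. Pai et al.\ \cite{pai} prove this for differentially private signals, and our influence is a differential privacy parameter \cite{dwork}. Their bound, like that of Sugaya and Wolitzky \cite{sugaya}, is informative when the signal precision vanishes together with $1-\gamma$. The closest idea is due to Abreu, Milgrom and Pearce \cite{amp}, who bound symmetric equilibria by a likelihood ratio, uniformly in the discount factor. Our tightness example uses their mechanism. These games have no physical state to steer or constrain.

\textbf{Control and viability theory} supplies several of our tools. We use doubling of variables with a H\"older penalty \cite{capuzzo}, the pruning scheme for viability kernels \cite{saintpierre}, averaging of signed distance functions \cite{esedoglu}, and feedback by extremal aiming \cite{krasovskii,clarke}. To our knowledge, the positivity argument for the summed deviations and the resulting threshold for team optimality are new.

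\section{Team Optimality of Equilibria}

This section contains the main results. We first fix the model and show that it has bad equilibria. We then introduce influence, analyze the safety and task games, and prove that the threshold is exact.

Throughout, $|\cdot|$ is the Euclidean norm and $\B$ is the closed unit ball. The variance of a random vector is the trace of its covariance. A function of the joint action $u=(u_1,\dots,u_n)$ is \emph{additive} if it is a sum of functions of the individual $u_i$.

\begin{definition}[control-affine team]\label{def:team}
A control-affine team with sampling period $\tau\in(0,1]$ has finite action sets $\U_1,\dots,\U_n$ with product $\U$, and the following data, with positive constants $L,D_i,\ell,\rho$.
\begin{itemize}
\item Dynamics $f(x,u)=\sum_i f_i(x,u_i)$ on $\R^d$ satisfying
\[
|f(x,u)-f(y,u)|\le(1+L\tau)|x-y|,\qquad |f_i(x,u_i)-f_i(x,w_i)|\le D_i\tau .
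\]
We write $D=\sum_iD_i$.
\item A reward $r(x,u)=\sum_i r_i(x,u_i)\in[0,1]$ that is $\ell$-Lipschitz in $x$, with discount $\gamma=e^{-\rho\tau}$.
\item An upper semicontinuous constraint function $h:\R^d\to[-1,1]$, with constraint set $S_h=\{h\ge0\}$ and safety discount $\gamma_h\in(0,1)$.
\item A closed state space $\X\subseteq\R^d$ and a Borel kernel $P^x_u=P(\cdot\mid x,u)$ on $\X$ with mean $f(x,u)$.
\end{itemize}
\end{definition}

The main example is the Euler step $f(x,u)=x+\tau\big(g_0(x)+\sum_i g_i(x)u_i\big)$. Each term may depend nonlinearly on the whole state. As in \cite{li}, all agents observe the state. We write $P^x_uW=\int W\,dP^x_u$, and we consider two classes of kernels.

\begin{itemize}
\item[(N1)] \emph{Small noise.} For a constant $v$, we have $|f(y,u)-y|\le v\tau$ on $\R^d$, and $\E\exp(|x'-x|/(v\tau))\le2$ for $x'\sim P^x_u$.
\item[(N2)] \emph{Additive noise of any size above one control step.} Here $\X=\R^d$ and $x'=f(x,u)+\xi$. The noise $\xi$ has mean zero, finite variance, and a positive density whose logarithm is $1/\sigma$-Lipschitz for some $\sigma\ge D\tau$.
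\end{itemize}
Class (N1) includes deterministic systems and degenerate, discrete or action-dependent noise. Since $t^2\le e^t-1$ for $t\ge0$, it implies $\E|x'-x|^2\le v^2\tau^2$.

\subsection{Failure of Person-by-Person Optimality without Noise}

\begin{definition}[safety equilibrium]
The safety value function of a Borel joint policy $\pi_h:\X\to\U$ is the unique bounded solution of
\begin{equation}\label{eq:vh}
V_h(x)=\gamma_h\min\big\{h(x),\,P^x_{\pi_h(x)}V_h\big\}.
\end{equation}
The policy is a safety equilibrium if at no state can a single agent increase the right-hand side by changing its action.
\end{definition}

The operator in \eqref{eq:vh} is a contraction that preserves $[-1,0]$-valued functions, so $-1\le V_h\le0$. For deterministic dynamics, $V_h(x)=\inf_t\gamma_h^{t+1}h(x_t)$ by \cite[Lemma~1]{li}, and the CIS of $\pi_h$ is $\{V_h\ge0\}$. Safety equilibria are then the fixed points of \cite[Algorithm~1]{li} when ties are resolved in favor of the current action.

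For stochastic dynamics we use an expectation in \eqref{eq:vh}, whereas \cite{li} suggests a minimum over the support. If $h$ takes the values $\pm1$, then $-V_h=\E\gamma_h^{T+1}$, where $T$ is the time of the first violation. We return to exact safety in Section~\ref{sec:alg}.

\begin{proposition}\label{prop:fail}
Let $n\ge4$, let $1/\tau\ge2$ be an integer, and let $\gamma_h\ge1-\tau$. On $\X=\tau\mathbb Z$, consider the deterministic system
\[
x'=x+\tau\Big(\sum_iu_i-3\Big),\qquad u_i\in\{0,1\},\qquad h(x)=\max\{-1,\min\{x,1\}\}.
\]
The whole constraint set is controlled invariant. Nevertheless, some safety equilibrium has an empty CIS and satisfies $V_h\le-1/8$ on $\X\cap[0,1]$.
\end{proposition}

\begin{proof}
The action $(1,\dots,1)$ moves the state to the right, which proves the first claim.

Write $x=-1+k\tau$. Let agent~1 play $1$ when $k$ is odd, and let all other actions be $0$. The next index $k'$ is always odd, and $\lceil k'/2\rceil=\lceil k/2\rceil-1$. The time to reach $\{h=-1\}$ is therefore $T(k)=\max\{0,\lceil k/2\rceil\}$. At $j\ge1$ steps before that time the index is at least $j$, so $h\ge\min\{1,-1+j\tau\}\ge-\gamma_h^j$. Hence $V_h(x)=-\gamma_h^{T(k)+1}<0$. On $[0,1]$ this is at most $-(1-\tau)^{1/\tau+1}\le-1/8$.

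A unilateral deviation leads to $k'\pm1$. Since $k'$ is odd, $T(k'\pm1)\le T(k')$, so no deviation is an improvement.
\end{proof}

The parity of the state records that an agent has pushed harder, and the policy cancels the push at the next step. This requires the next state to reveal a single agent's action, which motivates the following definition.

\subsection{Influence and the Surrogate Kernel}

\begin{definition}[influence]
The influence of agent $i$ is the least $\kappa_i\in[0,1]$ such that
\[
P^x_{(u_i,w_{-i})}\ge(1-\kappa_i)P^x_w\qquad\text{for all }x\in\X,\ w\in\U,\ u_i\in\U_i,
\]
as measures. The total influence is $\kappa=\sum_i\kappa_i$, and we set $\theta=1/\max\{1,\kappa\}$.
\end{definition}

In Proposition~\ref{prop:fail}, $\kappa=n$. Under (N2), $\kappa_i\le1-e^{-D_i\tau/\sigma}$, so $\kappa\le D\tau/\sigma\le1$ and $\theta=1$.

A \emph{sweep} on an objective $q:\U\to\R$ starts at a joint action $w^0$ and lets each agent in turn maximize $q$ over its own coordinate. The order is arbitrary, and we label the agents in that order. The successive joint actions are denoted by $w^1,\dots,w^n$.

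\begin{lemma}[surrogate kernel]\label{lem:surrogate}
Fix $x\in\X$ and $u\in\U$, and drop the superscript $x$.
\begin{enumerate}
\item[(i)] For every $w\in\U$,
\begin{equation}\label{eq:sur1}
\tilde P=P_w+\theta\sum_i\big(P_{(u_i,w_{-i})}-P_w\big)
\end{equation}
is a probability measure with mean $(1-\theta)f(x,w)+\theta f(x,u)$.
\item[(ii)] Suppose $\kappa\le1/2$. Let $w^0,\dots,w^n$ be a sweep on $q(w)=c(w)+P_wW$, where $c$ is additive and $W$ is integrable. Then
\begin{equation}\label{eq:sur2}
\tilde P=P_{w^n}+\sum_i\big(P_{(u_i,w^i_{-i})}-P_{w^i}\big)
\end{equation}
is a probability measure with mean $f(x,u)$, and $q(w^n)\ge c(u)+\tilde PW$.
\item[(iii)] Under (N1), a sample $x'$ from either measure satisfies $\E|x'-x|^2\le2v^2\tau^2$ and $\E\exp(|x'-x|/(v\tau))\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both measures have total mass one. Applying the definition of influence in both directions gives
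\begin{equation}\label{eq:two}
-\kappa_iP_w\le P_{(u_i,w_{-i})}-P_w\le\kappa_iP_{(u_i,w_{-i})}.
\end{equation}
In (i), it follows that $\tilde P\ge(1-\theta\kappa)P_w\ge0$. Every additive $c$ satisfies $\sum_i[c(u_i,w_{-i})-c(w)]=c(u)-c(w)$. Taking $c=f(x,\cdot)$ gives the mean.

In (ii), $P_{w^n}\ge\prod_{j>i}(1-\kappa_j)P_{w^i}\ge\frac12P_{w^i}$. Hence $\tilde P\ge(1-2\kappa)P_{w^n}\ge0$. Since $w^i_i=w^n_i$, every additive $c$ satisfies $\sum_i[c(u_i,w^i_{-i})-c(w^i)]=c(u)-c(w^n)$. This gives the mean, and also
\[
c(u)+\tilde PW=q(w^n)+\sum_i\big[q(u_i,w^i_{-i})-q(w^i)\big]\le q(w^n).
\]

For (iii), the upper bound in \eqref{eq:two} shows that $\tilde P$ is dominated by a nonnegative combination of the measures $P_{w'}$, $w'\in\U$, with total weight at most $2$.
\end{proof}

\subsection{Equilibria of the Safety Game}

\begin{definition}[maximal robust CIS]
For $\delta\ge0$, let $K^\theta_\delta$ be the largest set $K\subseteq\R^d$ such that $K+\delta\B\subseteq S_h$ and, for every $y\in K$ and $w\in\U$, some $u\in\U$ satisfies
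\begin{equation}\label{eq:robust}
(1-\theta)f(y,w)+\theta f(y,u)+L\tau\delta\,\B\subseteq K .
\end{equation}
\end{definition}

These properties are preserved by unions and by closure, so $K^\theta_\delta$ exists and is closed. The set $K^1_0$ is the maximal CIS of the centrally controlled system $x'=f(x,u)$. The set $K^1_\delta$ is the maximal robust CIS for clearance $\delta$ and velocity disturbances of size $L\delta$. For $\theta<1$, an adversary also holds a fraction $1-\theta$ of the control authority.

\begin{theorem}[safety of every equilibrium]\label{thm:safety}
Assume (N1) and $0<\delta\le v/L$. Every safety equilibrium satisfies
\[
V_h(x)\ge-\frac{3}{1-\gamma_h}\exp\Big(-\frac{L\delta^2}{60v^2\tau}\Big)\qquad\text{for all }x\in K^\theta_\delta\cap\X .
\]
In particular, if $\kappa\le1$, the bound holds throughout the maximal robust CIS.
\end{theorem}

\begin{proof}
Let $K=K^\theta_\delta$, which we may assume nonempty. Set
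\[
\mu=L\tau\delta,\qquad \lambda=\frac{\mu}{30v^2\tau^2},\qquad \Phi(x)=e^{\lambda\dist(x,K)}.
\]
Note that $\lambda v\tau\le1/30$.

Take $x\in\X$ with $a=\dist(x,K)\le\delta/2$, and let $y$ be a nearest point of $K$. Put $w=\pi_h(x)$, choose $u$ as in \eqref{eq:robust}, and let $c=(1-\theta)f(y,w)+\theta f(y,u)$. Let $x'$ have the law $\tilde P$ in \eqref{eq:sur1}. We claim that
\begin{equation}\label{eq:drift}
\tilde P\Phi\le\Phi(x)+2 .
\end{equation}
Let $Y=|x'-c|-a$. Then $|Y|\le|x'-x|+v\tau$, so $\E e^{|Y|/(v\tau)}\le4e$ by Lemma~\ref{lem:surrogate}(iii).

If $a\le1/\lambda$, then $c\in K$ and Jensen's inequality give $\tilde P\Phi\le e\,(4e)^{1/30}<3$, which implies \eqref{eq:drift}.

Suppose $a>1/\lambda$. The mean of $x'$ is within $(1+L\tau)a$ of $c$, so
\[
\E Y\le\sqrt{(1+L\tau)^2a^2+2v^2\tau^2}-a\le L\tau a+\frac{v^2\tau^2}{a}\le\frac\mu2+\lambda v^2\tau^2 .
\]
The inequality $t^2e^{t/2}\le16e^{t-2}$ for $t\ge0$ gives $\E Y^2e^{\lambda|Y|}\le24v^2\tau^2$. Using $e^z\le1+z+\frac12z^2e^{|z|}$, we obtain
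\[
\E e^{\lambda Y}\le1+\frac{\lambda\mu}{2}+13\lambda^2v^2\tau^2\le e^{\lambda\mu}.
\]
By \eqref{eq:robust}, $\dist(x',K)\le\max\{0,a+Y-\mu\}$. Thus $\tilde P\Phi\le1+e^{\lambda(a-\mu)}\E e^{\lambda Y}\le1+\Phi(x)$, which proves \eqref{eq:drift}.

Now let
\[
G=-V_h,\qquad \bar G=e^{-\lambda\delta/2}\Big(\Phi+\frac{2}{1-\gamma_h}\Big),\qquad M=\sup_{\X}(G-\bar G)\le1 .
\]
At a state $x$ as above, $h(x)\ge0$, so the minimum in \eqref{eq:vh} equals its second argument for every action. The equilibrium property gives $G(x)=\gamma_hP^x_wG\le\gamma_hP^x_{(u_i,w_{-i})}G$ for all $i$. Hence $G(x)\le\gamma_h\tilde PG$. By \eqref{eq:drift}, $\gamma_h\tilde P\bar G\le\bar G(x)$. Since $\tilde P$ is a probability measure, $G(x)-\bar G(x)\le\gamma_hM$.

At every other state, $\bar G\ge1\ge G$. Therefore $M\le\max\{0,\gamma_hM\}$, so $M\le0$. The result follows because $\Phi=1$ on $K$.
\end{proof}

\subsection{Equilibria of the Task Game}

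We normalize returns by $1-\gamma$ and write $Q_V(x,u)=(1-\gamma)r(x,u)+\gamma P^x_uV$. To cover different ways of enforcing a shared constraint, we require the equilibrium conditions only on a set $Z$ where the constraint excludes no action.

\begin{definition}[task equilibrium]\label{def:eq}
Let $Z\subseteq\X$, let $V:\X\to[0,1]$ be Borel, and let $\pi(x)$ be a distribution on $\U$ for each $x$. The pair $(\pi,V)$ is an $\epsilon$-equilibrium on $Z$ if for every $x\in Z$, with $w\sim\pi(x)$,
\begin{equation}\label{eq:eq}
\big|V(x)-\E Q_V(x,w)\big|+\sum_i\Big(\max_{u_i}\E Q_V\big(x,(u_i,w_{-i})\big)-\E Q_V(x,w)\Big)_+\le\epsilon .
\end{equation}
\end{definition}

A stationary Markov perfect equilibrium, paired with its value function, satisfies \eqref{eq:eq} with $\epsilon=0$ and $Z=\X$. So does its coarse correlated analogue. The generalized Nash equilibria reached in \cite{li} satisfy it with $\epsilon=0$ on the states of the CIS whose invariant action set is all of $\U$. Outside $Z$, the episode may terminate or a backup policy may take over.

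Our benchmark is defined on the smaller set $Z_\delta=\{y\in\X:\dist(y,\X\setminus Z)\ge\delta\}$. It is the unique bounded solution $V^\theta_\delta$ of
\begin{equation}\label{eq:bench}
W(y)=\mathbf 1_{Z_\delta}(y)\Big[\theta\max_{u\in\U}Q_W(y,u)+(1-\theta)\min_{w\in\U}Q_W(y,w)\Big].
\end{equation}
Thus $V^1_\delta$ is the largest return that a centralized controller can collect before leaving $Z_\delta$. If $Z=\X$, it is the team-optimal value $V^*$. For $\theta<1$, an adversary replaces the controller at each step with probability $1-\theta$.

Let $s=2v$ under (N1) and $s=4D$ under (N2). For $0<\delta\le1/\ell$, define
\begin{equation}\label{eq:psi}
\alpha=\min\Big\{1,\frac{\rho}{2L}\Big\},\qquad \eta^2=\frac{s^2\tau}{2L},\qquad \psi_\delta(a)=2\Big(\frac{a^2+\eta^2}{\delta^2}\Big)^{\alpha/2}.
\end{equation}
The next two lemmas show that the surrogate chain can track the benchmark chain, and that $\psi_\delta$ pays for the tracking error. We use Peyre's inequality \cite[Theorem~1]{peyre}: for probability measures $\nu_0,\nu_1$ on $\R^d$, the quadratic Wasserstein distance satisfies
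\begin{equation}\label{eq:peyre}
W_2(\nu_0,\nu_1)\le2\sup\Big\{\Big|\int\varphi\,d(\nu_1-\nu_0)\Big|:\ \varphi\in C^1,\ \int|\nabla\varphi|^2d\nu_0\le1\Big\}.
\end{equation}

\begin{lemma}[coupling]\label{lem:coupling}
Assume (N1) or (N2), and let $x,y\in\X$. Let $x'$ have one of the laws $\tilde P$ in Lemma~\ref{lem:surrogate}. Let $y'$ have the law $(1-\theta)P^y_w+\theta P^y_u$ in case (i), and $P^y_u$ in case (ii). Then $x'$ and $y'$ can be coupled so that
\begin{equation}\label{eq:coupling}
\E|x'-y'|^2\le(1+L\tau)^2|x-y|^2+s^2\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:surrogate}, the means differ by at most $(1+L\tau)|x-y|$. It remains to bound the variance of $x'-y'$ by $s^2\tau^2$. Under (N1), the independent coupling has variance at most $3v^2\tau^2$.

Under (N2), $\theta=1$, and \eqref{eq:sur1} is the expression \eqref{eq:sur2} with all $w^i=w$. So we treat \eqref{eq:sur2}. Let $\nu_0=P^x_{w^n}$ and $a_i=f_i(x,u_i)-f_i(x,w^n_i)$. For $t\in[0,1]$, the point $c_i(t)=f(x,w^i)+ta_i$ lies within $\sum_{j\ge i}D_j\tau\le\sigma$ of $f(x,w^n)$. The law of $c_i(t)+\xi$ is therefore at most $e\,\nu_0$. For $\varphi$ as in \eqref{eq:peyre}, the Cauchy--Schwarz inequality gives
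\[
\Big|\int\varphi\,d(\tilde P-\nu_0)\Big|\le\sum_i|a_i|\int_0^1\E\big|\nabla\varphi(c_i(t)+\xi)\big|\,dt\le\sqrt e\,D\tau .
\]
Hence $x'$ and $\xi$ can be coupled with $\E|x'-f(x,w^n)-\xi|^2\le4eD^2\tau^2\le s^2\tau^2$. Set $y'=f(y,u)+\xi$. Then $x'-y'$ differs from $x'-f(x,w^n)-\xi$ by a constant, which gives the variance bound.
\end{proof}

\begin{lemma}[penalty]\label{lem:penalty}
We have $\psi_\delta(a)\ge2$ for $a\ge\delta$. Moreover, if $x,y\in\R^d$ and random vectors $x',y'$ satisfy \eqref{eq:coupling}, then
\[
(1-\gamma)\max_u|r(x,u)-r(y,u)|+\gamma\,\E\psi_\delta(|x'-y'|)\le\psi_\delta(|x-y|).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Let $a=|x-y|$. Since $s^2\tau^2=2L\tau\eta^2$, \eqref{eq:coupling} gives $\E|x'-y'|^2+\eta^2\le(1+L\tau)^2(a^2+\eta^2)$. By Jensen's inequality,
\[
\E\psi_\delta(|x'-y'|)\le e^{\alpha L\tau}\psi_\delta(a)\le\gamma^{-1/2}\psi_\delta(a).
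\]
Also, $|r(x,u)-r(y,u)|\le\min\{1,a/\delta\}\le\psi_\delta(a)/2$. Finally, $(1-\gamma)/2+\sqrt\gamma\le1$.
\end{proof}

\begin{theorem}[team optimality of every equilibrium]\label{thm:task}
Assume (N1) or (N2), and let $0<\delta\le1/\ell$. Every $\epsilon$-equilibrium $(\pi,V)$ on $Z$ satisfies
\[
V(x)\ge V^\theta_\delta(x)-2\Big(\frac{s^2\tau}{2L\delta^2}\Big)^{\alpha/2}-\frac{\epsilon}{1-\gamma}\qquad\text{for all }x\in\X .
\]
In particular, under (N2), every stationary Markov perfect equilibrium satisfies
\begin{equation}\label{eq:headline}
0\le V^*-V^\pi\le2\big(8\ell^2D^2\tau/L\big)^{\alpha/2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $W=V^\theta_\delta$, which takes values in $[0,1]$, and let
\[
M=\sup_{x,y\in\X}\big[W(y)-V(x)-\psi_\delta(|x-y|)\big]\le1 .
\]
The bracket is nonpositive if $y\notin Z_\delta$ or $|x-y|\ge\delta$. In the remaining case $x\in Z$. Let $u$ maximize $Q_W(y,\cdot)$.

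For $w\in\U$, put $r_w=(1-\theta)r(\cdot,w)+\theta r(\cdot,u)$, and let $(x'_w,y'_w)$ be the coupling of Lemma~\ref{lem:coupling} for \eqref{eq:sur1}. By \eqref{eq:bench}, every $w$ satisfies
\[
W(y)\le(1-\gamma)r_w(y)+\gamma\,\E W(y'_w).
\]
By additivity of the reward,
\[
Q_V(x,w)+\theta\sum_i\big[Q_V(x,(u_i,w_{-i}))-Q_V(x,w)\big]=(1-\gamma)r_w(x)+\gamma\,\E V(x'_w).
\]
By \eqref{eq:eq}, the average of the left-hand side over $w\sim\pi(x)$ is at most $V(x)+\epsilon$.

Average both displays and subtract. Since $W(y'_w)-V(x'_w)\le M+\psi_\delta(|x'_w-y'_w|)$, Lemma~\ref{lem:penalty} yields
\[
W(y)-V(x)\le\epsilon+\gamma M+\psi_\delta(|x-y|).
\]
Thus $M\le\max\{0,\epsilon+\gamma M\}$, so $M\le\epsilon/(1-\gamma)$. Taking $y=x$ proves the first claim. For \eqref{eq:headline}, take $Z=\X$, $\delta=1/\ell$ and $\epsilon=0$.
\end{proof}

The bound \eqref{eq:headline} compares an equilibrium with the optimum of the same noisy game. It does not depend on the state dimension, the numbers of actions, or the size of the noise. The number of agents enters only through the total control authority $D$. Gaussian noise has no Lipschitz log-density, but the tolerance $\epsilon$ accommodates it.

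\begin{corollary}[Gaussian noise]
Let $x'=f(x,u)+\varsigma\zeta$ on $\R^d$, where $\zeta$ is standard Gaussian and $\varsigma\ge4D\tau\sqrt{d+\log(n/\tau)}$. Then the first bound of Theorem~\ref{thm:task} holds with $\theta=1$, $s=4D$, and $\epsilon+\tau^4$ in place of $\epsilon$.
\end{corollary}

\begin{proof}
Let $\Lambda=\varsigma/(D\tau)$. Define $H(t)=t^2/2$ for $t\le\Lambda$ and $H(t)=\Lambda t-\Lambda^2/2$ otherwise. Replacing the density of $\zeta$ by one proportional to $e^{-H(|z|)}$ gives a kernel in (N2) with $\sigma=D\tau$.

We have $H(t)\le t^2/2$ everywhere, and $H(t)\ge(\Lambda t+\Lambda^2)/4$ for $t\ge\Lambda$. Using $|z|\ge\|z\|_1/\sqrt d$, the total variation distance $\beta$ between the two laws satisfies
\[
\beta\le(2\pi)^{-d/2}\int_{|z|>\Lambda}e^{-H(|z|)}dz\le e^{-\Lambda^2/4}\Big(\frac{8\sqrt d}{\Lambda\sqrt{2\pi}}\Big)^d\le e^{-4}(\tau/n)^4 .
\]
The replacement changes the left-hand side of \eqref{eq:eq} by at most $(2n+1)\beta$, and changes $V^1_\delta$ by at most $\beta/(1-\gamma)$. Since $(2n+2)\beta\le\tau^4$, the claim follows.
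\end{proof}

Isotropic Brownian noise of any fixed positive intensity has $\varsigma\propto\sqrt\tau$, so it meets this condition for small $\tau$. We next show that near-optimality does not require waiting for an equilibrium.

\begin{theorem}[convergence rate]\label{thm:rate}
Assume (N1) or (N2), $\kappa\le1/2$ and $0<\delta\le1/\ell$. Let $V_k:\X\to[0,1]$, $k\ge0$, be Borel. Suppose that $V_{k+1}(x)\ge Q_{V_k}(x,w^n)$ at every $x\in Z$, where $w^n$ is the result of some sweep on $Q_{V_k}(x,\cdot)$. Then
\[
V_k\ge V^1_\delta-2\Big(\frac{s^2\tau}{2L\delta^2}\Big)^{\alpha/2}-\gamma^k .
\]
\end{theorem}

\begin{proof}
Let $W=V^1_\delta$, and define $M_k$ as $M$ above with $V_k$ in place of $V$. Take $y\in Z_\delta$ and $x\in\X$ with $|x-y|<\delta$, and let $u$ maximize $Q_W(y,\cdot)$. Lemma~\ref{lem:surrogate}(ii) gives $V_{k+1}(x)\ge(1-\gamma)r(x,u)+\gamma\tilde PV_k$. Subtracting this from $W(y)=Q_W(y,u)$ and applying Lemmas~\ref{lem:coupling} and~\ref{lem:penalty}, we get
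\[
W(y)-V_{k+1}(x)\le\gamma M_k+\psi_\delta(|x-y|).
\]
Hence $M_{k+1}\le\max\{0,\gamma M_k\}$. Since $M_0\le1$, we have $M_k\le\gamma^k$.
\end{proof}

Agent-by-agent policy iteration satisfies the hypothesis. A sweep started at $\pi^k(x)$ cannot lower $Q_{V^{\pi^k}}(x,\cdot)$. Monotonicity of policy evaluation then gives $V^{\pi^{k+1}}\ge V^{\pi^k}$, and so
\begin{equation}\label{eq:pi}
V^{\pi^{k+1}}(x)\ge Q_{V^{\pi^k}}\big(x,\pi^{k+1}(x)\big).
\end{equation}

\subsection{Sharpness of the Threshold}

The fraction $\theta$ was chosen to make the surrogate kernel nonnegative. It is also the best possible fraction in class (N1).

\begin{theorem}[tightness]\label{thm:sharp}
Let $\kappa_1,\dots,\kappa_n\in(0,1]$ have sum $\kappa>1$, and let $b\in(1/\kappa,1)$. There are unconstrained teams in class (N1), one for each $\tau$, with these influences and with $f$, $r$ and $v$ independent of $\tau$, such that:
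\begin{enumerate}
\item[(i)] for every $\theta'\in[0,1]$, the solution of \eqref{eq:bench} with $Z=\X$ and $\theta'$ in place of $\theta$ is the constant $\theta'$, so that $V^*\equiv1$;
\item[(ii)] for small $\tau$ there is a Markov perfect equilibrium, strict at every state, whose value tends uniformly to $b$ as $\tau\to0$.
\end{enumerate}
Consequently, $\theta$ cannot be replaced by any larger number in Theorem~\ref{thm:task}.
\end{theorem}

\begin{proof}
Let $\X=\tau\mathbb Z$, $\U_i=\{0,1\}$, $f(x,u)=x$ and $r(x,u)=\sum_i\kappa_iu_i/\kappa$. At even sites the state moves with probability $\frac b2\prod_{i:u_i=1}(1-\kappa_i)$. At odd sites it moves with probability $(1-b)/2$. A move is $\pm\tau$ with equal probability. Thus (N1) holds with $v=2$, and (i) follows by substitution.

At an even site, switching $u_i$ from $0$ to $1$ changes the probability of moving from some $p\le1/2$ to $(1-\kappa_i)p$. The probabilities of staying satisfy $1-p\ge(1-\kappa_i)(1-(1-\kappa_i)p)$, because $p(2-\kappa_i)\le1$. So the influence of agent $i$ is exactly $\kappa_i$.

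Let all agents play $0$ at even sites and $1$ at odd sites. The values $V_{\rm e}$ and $V_{\rm o}$ at these sites solve
\[
(1-\gamma)V_{\rm e}=\frac{\gamma b}{2}(V_{\rm o}-V_{\rm e}),\qquad (1-\gamma)(1-V_{\rm o})=\frac{\gamma(1-b)}{2}(V_{\rm o}-V_{\rm e}).
\]
Hence $V_{\rm e}=\gamma b/(2-\gamma)$ and $V_{\rm o}-V_{\rm e}=2(1-\gamma)/(2-\gamma)$, and both values tend to $b$.

At an odd site, a deviation loses reward and leaves the transition unchanged. At an even site, a deviation by agent $i$ changes $Q_V$ by
\[
(1-\gamma)\frac{\kappa_i}{\kappa}-\kappa_i\frac{\gamma b}{2}(V_{\rm o}-V_{\rm e})=(1-\gamma)\kappa_i\Big(\frac1\kappa-V_{\rm e}\Big),
\]
which is negative for small $\tau$.
\end{proof}

\begin{remark}
Noise alone does not suffice without structure in $f$. Suppose one joint action $u^\circ$ moves the state away from danger and all others have the same opposite effect. Under any additive noise, a constant policy that differs from $u^\circ$ in at least two coordinates is a safety equilibrium.
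\end{remark}

\section{Dithered Dual Policy Iteration}\label{sec:alg}

We now return to the deterministic system $x'=f(x,u)$ and require $h(x_t)\ge0$ at every step. Noise is added only in training, to the next state at which the critics are evaluated. The deployed policy is deterministic.

Assume that $S_h$ is bounded and $|f(x,u)-x|\le B\tau$. Fix a margin $0<\delta\le1/\ell$, and set
\[
R=\delta/8,\qquad m=L\tau R,\qquad v=4dD+2B+L\delta .
\]
Let $\G$ be a cubic lattice whose cells have diameter $m/2$. The \emph{training kernel} $P^z_u$ on $\G$ is defined in two steps. First add to $f(z,u)$ a vector $\xi$ with density proportional to $e^{-|\xi|/(2D\tau)}$. Then round each coordinate of the result randomly, without bias, to reach a vertex of its cell.

This kernel has mean $f(z,u)$. Rounding preserves inequalities between measures, so $\kappa\le1/2$. The kernel also satisfies (N1) with the stated $v$. Indeed, $|z'-z|\le|\xi|+B\tau+m/2$, and $|\xi|$ has a gamma distribution, so
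\[
\E e^{|\xi|/(4dD\tau)}=\Big(1-\frac1{2d}\Big)^{-d}\le2,\qquad \exp\Big(\frac{B\tau+m/2}{(2B+L\delta)\tau}\Big)\le2 .
\]
Convexity of the exponential combines these two bounds into (N1).

For a finite nonempty set $S\subseteq\G$ and $z\in\G$, define the signed distance and the invariant action set by
\[
\sd_S(z)=\dist(z,\G\setminus S)-\dist(z,S),\qquad \U^S(z)=\{u\in\U:P^z_u\sd_S\ge4m\}.
\]
Algorithm~\ref{alg} uses $\sd_S$ as its safety critic. In a sweep \emph{within} $\U^S(z)$, each agent maximizes over those of its actions that keep the joint action in $\U^S(z)$. Its current action is always such a choice.

\begin{algorithm}[ht]
\caption{Dithered dual policy iteration}\label{alg}
\KwIn{Any joint safety policy $\pi_h$, and a number of task iterations $k$.}
$S\leftarrow S_0=\{z\in\G:z+2R\B\subseteq S_h\}$\;
\tcp{Safety iteration; stop and report failure if $S$ is ever empty}
\Repeat{$S$ is unchanged}{
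For each $z\in S$, update $\pi_h(z)$ by one sweep on $u\mapsto P^z_u\sd_S$\;
$S\leftarrow\{z\in S:\pi_h(z)\in\U^S(z)\}$\;
}
\tcp{Task iteration; $V^\pi=Q_{V^\pi}(\cdot,\pi(\cdot))$ on $S$, and $V^\pi=0$ on $\G\setminus S$}
$\pi\leftarrow\pi_h$\;
\For{$k$ iterations}{
$V\leftarrow V^\pi$\;
For each $z\in S$, update $\pi(z)$ by one sweep on $Q_V(z,\cdot)$ within $\U^S(z)$\;
}
\KwOut{$S$, $\pi_h$, $\pi$ and $V=V^\pi$.}
\end{algorithm}

To deploy the output, let $\psi=\psi_{R/2}$ be given by \eqref{eq:psi} with $s=2v$. For $x\in\R^d$, put
\[
\hat V(x)=\max\Big\{0,\ \max_{z\in S}\big[V(z)-\psi(|x-z|)\big]\Big\}.
\]
If $\hat V(x)>0$, let $\hat\pi(x)=\pi(z)$ for a maximizing $z$. Otherwise, let $\hat\pi(x)=\pi_h(z)$ for a point $z\in S$ nearest to $x$. With a common rule for ties, each agent computes $z$ from the state and applies its own component of the action.

For $x\in K^1_\delta$, let $J_\delta(x)$ be the supremum of $(1-\gamma)\sum_t\gamma^tr(x_t,u_t)$ over all joint action sequences that keep the deterministic system in $K^1_\delta$ from $x_0=x$.

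\begin{theorem}[exact safety and global near-optimality]\label{thm:alg}
Suppose that $K^1_\delta\neq\varnothing$ and $64v^2\tau\le L\delta^2$. For every initial policy and all update orders, the safety iteration ends within $|S_0|$ rounds, and the following hold for the deterministic system.
\begin{enumerate}
\item[(i)] The set $S_{\rm c}=S+2R\B$ satisfies $K^1_\delta\subseteq S_{\rm c}\subseteq S_h$.
\item[(ii)] The set $S_{\rm c}$ is invariant under $\hat\pi$. Thus $h(x_t)\ge0$ for all $t$ whenever $x_0\in S_{\rm c}$.
\item[(iii)] From every $x\in K^1_\delta$, the normalized return of $\hat\pi$ is at least
\[
J_\delta(x)-4\Big(\frac{32v}{\delta}\sqrt{\frac\tau L}\Big)^{\alpha}-\gamma^k .
\]
\end{enumerate}
Each round of either iteration examines at most $\sum_i|\U_i|$ joint actions per state.
\end{theorem}

\begin{proof}
Write $K=K^1_\delta$. Since $v\ge L\delta$, the assumption on $\tau$ gives
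\begin{equation}\label{eq:scales}
v^2\tau^2\le mR,\qquad m\le R/64,\qquad v\tau\le R/8 .
\end{equation}

We begin with a geometric fact. Let $O$ be an open ball with center $c$ and radius $a>m/2$. Then for all $z\in\G$,
\begin{align}
O\cap\G\subseteq S\ &\Longrightarrow\ \sd_S(z)\ge a-|z-c|-m,\label{eq:in}\\
O\cap S=\varnothing\ &\Longrightarrow\ \sd_S(z)\le|z-c|-a+m.\label{eq:out}
\end{align}
For $z\in S$, \eqref{eq:in} follows from the triangle inequality. For $z\notin S$, we have $|z-c|\ge a$. The point of the segment $[c,z]$ at distance $a-m/2$ from $c$ is within $m/4$ of a lattice point. That lattice point lies in $O$ and hence in $S$, so $\dist(z,S)\le|z-c|-a+m$. Exchanging $S$ and $\G\setminus S$ gives \eqref{eq:out}.

\emph{Proof of (i).} We show that $N=\{z\in\G:\dist(z,K)<R\}$ is never pruned. Initially $N\subseteq S_0$, because $3R\le\delta$.

Suppose $N\subseteq S$, and let $z\in N$. Choose $y\in K$ with $|z-y|<R$. Since $L\tau\delta=8m$, there is $u$ such that $c=f(y,u)$ satisfies $c+8m\B\subseteq K$. Every lattice point at distance less than $R+8m$ from $c$ then lies in $N$. Let $z'$ have the surrogate law \eqref{eq:sur2} of the sweep at $z$. By Lemma~\ref{lem:surrogate} and \eqref{eq:scales},
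\[
\E|z'-c|\le\sqrt{(R+m)^2+2mR}\le R+2m .
\]
By Lemma~\ref{lem:surrogate}(ii) and \eqref{eq:in}, the updated action satisfies
\[
P^z_{\pi_h(z)}\sd_S\ge\E\sd_S(z')\ge(R+8m)-(R+2m)-m=5m .
\]
So $z$ is kept. In particular, $S$ is never empty. Every round but the last removes a point, which bounds the number of rounds. Finally, $K\subseteq N+2R\B\subseteq S_{\rm c}$, and $S_{\rm c}\subseteq S_h$ because $S\subseteq S_0$.

\emph{Proof of (ii).} Let $a=\dist(x,S)\le2R$. If $a<R$, every action leads to a state within $R+v\tau\le2R$ of $S$.

If $a\ge R$, then $\hat V(x)=0$ by Lemma~\ref{lem:penalty}. So the action is $u=\pi_h(z)$ for a nearest point $z\in S$, and $u\in\U^S(z)$ by the stopping rule. Let $p=x-z$ and $z'\sim P^z_u$. The open ball of radius $a$ about $x$ misses $S$, so \eqref{eq:out} gives $\E|z'-x|-a\ge3m$. Using $2a(t-a)\le t^2-a^2$ and $v^2\tau^2\le ma$, we get
\[
6ma\le\E|z'-x|^2-a^2\le-2\,p\cdot(f(z,u)-z)+ma .
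\]
The Lipschitz bound on $f$ gives
\[
p\cdot(f(x,u)-x)\le p\cdot(f(z,u)-z)+L\tau a^2,
\]
and $L\tau a^2\le2ma$. Therefore
\[
|f(x,u)-z|^2=a^2+2\,p\cdot(f(x,u)-x)+|f(x,u)-x|^2\le a^2-5ma+4ma+ma=a^2 .
\]
Hence $f(x,u)\in S_{\rm c}$.

\emph{Proof of (iii).} We first compare $V$ with $J_\delta$. Suppose $z\in\G$ and $\dist(z,K)<R/2$. All lattice points within $R/2$ of $z$ lie in $N$. By \eqref{eq:in} and \eqref{eq:scales}, every $u$ satisfies $P^z_u\sd_S\ge R/2-v\tau-m\ge4m$. So the task sweep at $z$ is unconstrained.

Let $V_j$ be the value after $j$ task iterations, and let
\[
M_j=\sup_{z\in\G,\ y\in K}\big[J_\delta(y)-V_j(z)-\psi(|z-y|)\big].
\]
The bracket is negative if $|z-y|\ge R/2$. Otherwise, dynamic programming provides $u$ with $y'=f(y,u)\in K$ and $J_\delta(y)=(1-\gamma)r(y,u)+\gamma J_\delta(y')$. Constrained sweeps also never lower their objective, so \eqref{eq:pi} holds on $S$. Together with Lemma~\ref{lem:surrogate}(ii), it gives
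\[
V_{j+1}(z)\ge(1-\gamma)r(z,u)+\gamma\,\E V_j(z'),
\]
where $z'$ has mean $f(z,u)$ and variance at most $2v^2\tau^2$. The pair $(z',y')$ satisfies \eqref{eq:coupling}. Lemma~\ref{lem:penalty} now gives $M_{j+1}\le\max\{0,\gamma M_j\}$, and hence $M_k\le\gamma^k$.

Each $x\in K$ is within $m/4\le\eta$ of some $z\in N\subseteq S$. It follows that
\begin{equation}\label{eq:hatlow}
\hat V(x)\ge V(z)-\psi(\eta)\ge J_\delta(x)-2\psi(\eta)-\gamma^k,\qquad 2\psi(\eta)=4\Big(\frac{32v}{\delta}\sqrt{\frac\tau L}\Big)^\alpha .
\end{equation}

It remains to show that $\hat\pi$ earns at least $\hat V$ without noise. For $x\in\R^d$, let $u=\hat\pi(x)$ and $x'=f(x,u)$. We claim that
\begin{equation}\label{eq:sub}
\hat V(x)\le(1-\gamma)r(x,u)+\gamma\hat V(x').
\end{equation}
This is clear if $\hat V(x)=0$. Otherwise, let $z$ be the chosen maximizer, so that $u=\pi(z)$, and let $z'\sim P^z_u$. The pair $(x',z')$ satisfies \eqref{eq:coupling}. Moreover, $V(z')\le\hat V(x')+\psi(|x'-z'|)$, whether or not $z'\in S$. By Lemma~\ref{lem:penalty},
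\[
V(z)=(1-\gamma)r(z,u)+\gamma\,\E V(z')\le(1-\gamma)r(x,u)+\gamma\hat V(x')+\psi(|x-z|),
\]
which is \eqref{eq:sub}. Iterating \eqref{eq:sub} along the trajectory and applying \eqref{eq:hatlow} completes the proof.
\end{proof}

\begin{remark}
Parts (i) and (ii) place the identified set between $K^1_\delta$ and the maximal CIS $K^1_0$, and they allow $\delta$ of order $\sqrt\tau$. A state that could be kept safe is thus omitted only if it cannot be kept safe with a margin of that order. Like the iteration in \cite{li}, Algorithm~\ref{alg} is tabular and uses exact evaluation. It avoids the exponential size of the joint action space, but its lattice is exponential in the state dimension.
\end{remark}

\section{Conclusion}

For rapidly sampled control-affine teams, the worst-case gap between person-by-person and team optimality is governed by the total influence of the agents on the next state. Up to the threshold $\kappa=1$, all equilibria are asymptotically team-optimal, without convexity. Beyond it, only a fraction $1/\kappa$ of the control authority is guaranteed. Training noise on the scale of one control step crosses the threshold, and leads to an agent-by-agent algorithm that is exactly safe and nearly globally optimal on the deterministic system. We have not determined the optimal power of $\tau$ in the error bounds or the best constant in the threshold for additive noise. Guarantees for sampled updates with function approximation also remain open.

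\end{document}
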